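# Production Planning with Remanufacturing under Stationary Setup-Linear Costs: Quasi-Polynomial Complexity at Fixed Positive Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study single-item production planning with remanufacturing and disposal over $T$ periods. Each activity has a setup cost and a stationary unit cost, and new and used items are held at stationary unit costs $h>0$ and $w>0$. The stationary problem is known to be NP-hard, but the reductions known to us let one holding cost vanish relative to the other. We determine what happens when it does not. Let $\Lambda=\log(\max\{h,w\}/|h-w|)$. Within a connected lot of an optimal plan, remanufacturing alternates with production or disposal only $O(1+\log T/\Lambda)$ times. This yields an exact algorithm with $T^{O(1+\log T/\Lambda)}$ arithmetic operations, and $O(T^7)$ operations suffice when $h=w$. For every fixed $h\ne w$, the exponent has the right order under the Exponential Time Hypothesis, even with stationary setup costs. Under that hypothesis, the problem with fixed, unequal, positive holding costs is neither polynomially solvable nor NP-hard.

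**Keywords:** production planning; remanufacturing; computational complexity; quasi-polynomial time

## 1. INTRODUCTION

We consider a manufacturer who knows the demands for new items and the returns of used items in each of $T$ periods. Demand must be met on time, by production or by remanufacturing, and used items may also be disposed of. Each of these three activities incurs a setup cost and a cost per unit. Holding an item for one period costs $h$ if it is new and $w$ if it is used.

Yang, Golany, and Yu [13] proved this problem NP-hard even for stationary costs. They also described its extreme points as sequences of one-period flow patterns. Their pattern $(uz)$ carries used items forward while remanufacturing, and their pattern $(ux)$ carries them forward while producing. Free alternation between such patterns generates exponentially many sequences, so their heuristic forbids it. Yet their reduction needs the ratio $w/h$ to grow with the SUBSET SUM data, whereas their main experiments keep $h=2w$. This suggests a question. When the ratio of the holding costs is fixed, how often can an optimal plan alternate, and is the problem still NP-hard?

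Earlier work does not appear to address this. Golany, Yang, and Yu [5] proved NP-hardness for general concave costs. For the stationary model without disposal, van den Heuvel [12] and Retel Helmrich et al. [10] gave reductions in which used items are held for free. Teunter, Bayındır, and van den Heuvel [11] solved the stationary model with a joint setup in polynomial time and proposed heuristics for separate setups. Kilic and van den Heuvel [7] decomposed the problem into exponentially many tractable subproblems and built heuristics on a selection of them. Arulselvan, Akartunalı, and van den Heuvel [3] ruled out a fully polynomial approximation scheme unless P = NP, and gave a polynomial algorithm for a restricted cost structure. As we understand its assumptions, that algorithm covers $h=w$ without disposal, so we claim novelty for $h=w$ only when disposal is allowed.

In this paper, we answer both parts of the question for stationary unit costs and $h,w>0$. For fixed $h\ne w$, the largest number of alternations is $\Theta(\log T)$. The upper bound leads to an exact $T^{O(\log T)}$ algorithm, which also permits time-varying setup costs. We prove a matching lower bound on running time under the Exponential Time Hypothesis (ETH), including the dependence of the exponent on $h/w$. For $h=w$, we give a polynomial algorithm.

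Two of our tools are standard. Dynamic programming over a list of possible extreme-point flow values is used, for example, by Ahmed et al. [1]. Listing partial solutions group by group to obtain a lower bound follows Megiddo and Vishkin [8] and Pătraşcu and Williams [9]. The new ingredients are the bound on alternations and a way to embed the groups using stationary costs alone.

Section 2 gives the formulation, and Section 3 proves the lower bound. Section 4 establishes the structure of optimal plans, and Section 5 derives the algorithms. Section 6 concludes.

## 2. THE FORMULATION AND A COST IDENTITY

We follow [13] and use the notation below.

- $B_t$, $D_t$: the integer returns and demand in period $t$, with sums $\bar B_{tt'}$, $\bar D_{tt'}$ over periods $t,\dots,t'$;
- $x_t$, $z_t$, $v_t$: the amounts produced, remanufactured, and disposed of in period $t$;
- $y_t$, $u_t$: the new and used stocks at the end of period $t$;
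- $p$, $r$, $s$: the unit costs of production, remanufacturing, and disposal;
- $\Delta^P_t$, $\Delta^R_t$, $\Delta^S_t\ge0$: the corresponding setup costs, where $+\infty$ forbids the activity;
- $h,w>0$: the unit holding costs.

Let $P_t(x)=\Delta^P_t\mathbf 1(x>0)+px$ for $x\ge 0$, and $P_t(x)=+\infty$ for $x<0$. Define $R_t$ and $S_t$ likewise. The setup-linear production and remanufacturing planning problem is

$$(SPRP)\qquad \min\sum_{t=1}^T\big(P_t(x_t)+R_t(z_t)+S_t(v_t)+hy_t+wu_t\big)\tag{1}$$

subject to

$$u_t=u_{t-1}+B_t-z_t-v_t,\qquad y_t=y_{t-1}+x_t+z_t-D_t\qquad\forall\,t=1,\dots,T,\tag{2}$$

with all variables nonnegative and $u_0=u_T=y_0=y_T=0$. Prescribed nonzero boundary stocks can be absorbed into $B_1,B_T,D_1,D_T$. This is harmless because our algorithms do not use the signs of the data.

A feasible solution is a *plan*. We assume that one exists and that $T\ge2$. An instance is *fully stationary* if its setup costs do not depend on $t$. All costs are rational, $L$ denotes the input length, and logarithms are to base 2. We put

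$$\mu=\frac{|h-w|}{\max\{h,w\}},\qquad \Lambda=\log\frac1\mu,$$

with $\log T/\Lambda=0$ when $h=w$.

The underlying network has upper nodes $I_t$ with supplies $B_t$, lower nodes $J_t$ with supplies $-D_t$, and a balancing node $O$. The arcs $(I_t,I_{t+1})$, $(J_t,J_{t+1})$, $(I_t,J_t)$, $(O,J_t)$, and $(I_t,O)$ carry $u_t$, $y_t$, $z_t$, $x_t$, and $v_t$, respectively. The plans form a polytope on which the cost is concave, so some extreme point is optimal. At an extreme point, the arcs with positive flow contain no undirected cycle [2].

The problem has a mirror symmetry. Replace period $t$ by $T+1-t$, and exchange returns with demands, disposal with production, and used stock with new stock. This maps plans to plans of equal cost, with $h\leftrightarrow w$ and $p\leftrightarrow s$. It therefore suffices to give all proofs for $w\le h$, where $\mu=1-w/h$.

**PROPOSITION 1:** Let $w\le h$. Every plan has cost

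$$C_0-h\,\Phi(x,z)+\sum_t\big(\Delta^S_t\mathbf 1(v_t>0)+(p+s-r+wt)v_t\big),\tag{3}$$

where $C_0=p\bar D_{1T}+(r-p)\bar B_{1T}+\sum_t t(hD_t-wB_t)$ and

$$\Phi(x,z)=\sum_t(tx_t+\mu tz_t)-\frac1h\sum_t\big(\Delta^P_t\mathbf 1(x_t>0)+\Delta^R_t\mathbf 1(z_t>0)\big).$$

**PROOF:** Multiplying (2) by $t$ and summing gives

$$\sum_t u_t=\sum_t t(z_t+v_t-B_t),\qquad \sum_t y_t=\sum_t t(D_t-x_t-z_t).\tag{4}$$

Also, $\sum_tz_t=\bar B_{1T}-\sum_tv_t$ and $\sum_tx_t=\bar D_{1T}-\sum_tz_t$. Substituting into (1) gives (3). □

We say that production in period $t$ has *date* $t$, and remanufacturing in period $t$ has *date* $\mu t$. Thus $\Phi$ is the total date of all items supplied, less the scaled setup costs.

## 3. COMPLEXITY OF THE FULLY STATIONARY CASE

In this section, $0<w<h$. We build a gadget with $n$ equally good choices whose remanufactured quantities can be perturbed independently. We then place copies of it at geometrically growing times.

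### 3.1. A Gadget with Tied Choices

Let $n\ge1$, $E=7n$, and $\delta_1,\dots,\delta_n\in[0,1/(3E)]$. For $i=1,\dots,n$, define

$$a_i=2E+2i,\qquad b_i=3E+i,\qquad Q_i=3E-i+\delta_i,\qquad Q'_i=2E-2i-\frac{a_i\delta_i}{E-i}.$$

We have $a_i\le3E$, so $a_i\delta_i\le1$. Hence

$$0<a_1<\dots<a_n<b_1<\dots<b_n<4E,$$

$$3E>Q_1>\dots>Q_n>2E>Q'_1>\dots>Q'_n>0.$$

We can therefore put positive masses $d(o)$ on the $2n$ points $o\in\{a_1,\dots,b_n\}$ so that the total mass from $a_i$ onward is $Q_i$, and that from $b_i$ onward is $Q'_i$. For a subset $\mathcal A$ of the points, let

$$G(\mathcal A)=\sum_o d(o)\cdot\max\big(\{0\}\cup\{o'\in\mathcal A: o'\le o\}\big)-E^2|\mathcal A|.$$

**PROPOSITION 2:** The maximum of $G$ is $6E^2$. It is attained exactly at the sets $\{a_i,b_i\}$, $i=1,\dots,n$.

**PROOF:** Direct expansion gives

$$\begin{aligned}G(\{a_i,b_l\})&=a_iQ_i+(b_l-a_i)Q'_l-2E^2\\&=6E^2-2(i-l)^2+a_i\delta_i-(b_l-a_i)\frac{a_l\delta_l}{E-l}.\end{aligned}$$

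For $l=i$, this equals $6E^2$, since $b_i-a_i=E-i$. For $l\ne i$, it is at most $6E^2-1$.

Suppose that $\mathcal A$ has points of both kinds and $|\mathcal A|\ge3$. Keep only its first point of each kind. Each maximum in the definition of $G$ falls by at most $2n$, so the sum falls by at most $6nE<E^2$. At least $E^2$ is saved, so $\mathcal A$ is not optimal.

If $\mathcal A$ is nonempty and has only $a$-points, then $G(\mathcal A)\le 3Ea_n-E^2=6E^2+6nE-E^2<6E^2$. If it has only $b$-points, then $G(\mathcal A)\le 2Eb_n-E^2<6E^2$. Finally, $G(\emptyset)=0$. □

### 3.2. The Instance and the Reduction

Take $k$ gadgets with the same $n$. Gadget $j$ has its own perturbations $\delta_{ji}$, quantities $Q_{ji}$, and function $G_j$. Write $\mu=\mu_1/\mu_2$ with integers $0<\mu_1<\mu_2$, and set

$$\theta_1=\mu_2,\qquad \theta_{j+1}=\lceil(\theta_j+4E)/\mu\rceil,\qquad t_j=\mu_1\theta_j,\qquad T=t_{k+1}.$$

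Since $\theta_{j+1}\le(\theta_j+5E)/\mu$, induction gives

$$T\le\mu_1(\mu_2+35nk)\,2^{k\Lambda}.\tag{5}$$

The instance is defined as follows.

- The demand in each of periods $t_1,\dots,t_k$ is $3ET+1$.
- For each point $o$ of gadget $j$, its mass is the demand in period $\mu_2(\theta_j+o)$. This period lies strictly between $t_j$ and $t_{j+1}$, and remanufacturing there has date $t_j+\mu_1o$.
- All other demands are zero. The only return is an amount $B>0$ in period 1.
- The setup costs are $\Delta^P=3ETh$, $\Delta^R=\mu_1E^2h$, and $\Delta^S=0$.

We allow rational quantities for now. Put

$$\Phi^*=\sum_{j=1}^k\big(t_j(3ET+1+Q_{j1})-3ET+6\mu_1E^2\big).$$

**PROPOSITION 3:** Suppose that $r\le p+s$. Every plan costs at least $C_0-h\Phi^*$. This bound is attained if and only if $B=\sum_jQ_{j,i_j}$ for some $i_1,\dots,i_k$. A plan attaining it has no disposal, produces exactly in periods $t_1,\dots,t_k$, and remanufactures in two periods of each gadget.

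**PROOF:** We first maximize $\Phi$ over all $(x,z)\ge0$ that meet demand with zero ending stock, ignoring the availability of returns. For a given set of setups, it is best to serve each demand from a setup of largest date in or before its period. Consider an optimal set of setups.

It includes production in every period $t_j$, $j\le k$. Indeed, $(1-\mu)t_j\ge\mu_1(\mu_2-\mu_1)\ge1$, so every other setup available to that period has date at most $t_j-1$. If production in $t_j$ were absent, adding it would gain at least $3ET+1$ at a charge of $3ET$.

It includes no other production setup. Such a setup could have the largest date only for demands of one gadget. These total less than $3E$, and dates lie in $[0,T]$. Removing the setup would lose less than $3ET$ and save $3ET$.

Each remanufacturing setup supplies the only largest date for some positive demand, since otherwise it could be removed. It therefore does not lie in a period $t_j$. Nor does it lie in a period without demand, since moving it to the next period with demand would increase $\Phi$. Hence the remanufacturing setups correspond to subsets $\mathcal A_j$ of the points of the gadgets, and the resulting value is

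$$\sum_{j=1}^k\big(t_j(3ET+1+Q_{j1})-3ET+\mu_1G_j(\mathcal A_j)\big).$$

By Proposition 2, the maximum is $\Phi^*$, and it is reached exactly when each $\mathcal A_j$ has the form $\{a_{i_j},b_{i_j}\}$. These setups have distinct dates, so their quantities are uniquely determined. The amount remanufactured in gadget $j$ is $Q_{j,i_j}$.

Now apply (3). Its last sum is nonnegative and vanishes only when $v=0$. This proves the bound.

The *only if* part: A plan attaining the bound has $\Phi=\Phi^*$ and $v=0$. It has the stated form and remanufactures all returns, so $B=\sum_jQ_{j,i_j}$.

The *if* part: Take the maximizer of $\Phi$ with these indices, and set $v=0$. All returns arrive in period 1, so the used stock stays nonnegative and ends at zero. This is a plan attaining the bound. □

ETH states that, for some $\varepsilon>0$, 3-SAT on $\nu$ variables cannot be solved in $O(2^{\varepsilon\nu})$ time. By the sparsification lemma [6] and the textbook reduction to SUBSET SUM [4], it implies the following. There is an $\varepsilon_0>0$ such that SUBSET SUM on $N$ integers of $O(N)$ bits cannot be solved in $O(2^{\varepsilon_0N})$ time.

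**THEOREM 1:** Assume ETH. There is an absolute constant $c>0$ with the following property. Fix $h,w>0$ with $h\ne w$, and fix $p,r,s$ with $r\le p+s$. Then no algorithm solves the fully stationary SPRP with these unit costs in $T^{c\log T/\Lambda}\,L^{O(1)}$ time.

**PROOF:** By symmetry, let $w<h$. Consider a SUBSET SUM instance with $N$ positive integers of $O(N)$ bits, total $C$, and target $A\le C$. Set

$$\ell=\lceil\sqrt{\Lambda N}\rceil,\qquad k=\lceil N/\ell\rceil,\qquad n=2^\ell.$$

Split the integers into $k$ groups of $\ell$, padding with zeros. Let $g_{j1},\dots,g_{jn}$ be the subset sums of group $j$, and put $\delta_{ji}=g_{ji}/(3EC)$. For each $M=k,\dots,kn$, build the instance above with

$$B=3Ek-M+\frac{A}{3EC}.$$

For any choice of indices,

$$\sum_jQ_{j,i_j}=3Ek-\sum_ji_j+\frac{\sum_jg_{j,i_j}}{3EC}.$$

Both displayed fractions lie in $[0,1)$. The two expressions are therefore equal exactly when $\sum_ji_j=M$ and $\sum_jg_{j,i_j}=A$. By Proposition 3, the SUBSET SUM answer is yes if and only if at least one of these instances attains its bound $C_0-h\Phi^*$.

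To obtain integer quantities, multiply all returns, demands, and setup costs by $3EC\prod_{i=1}^n(E-i)$. This scales all plans and their costs by a number of $O(N+n\log n)$ bits.

By (5), $\log T\le2\sqrt{\Lambda N}+O(\log N)$. The number of instances, their lengths, and the time to build them are all $2^{O(\sqrt N)}$, with constants depending on the fixed unit costs. An algorithm as in the statement would thus solve SUBSET SUM in $2^{4cN+o(N)}$ time. Taking $c=\varepsilon_0/5$ gives a contradiction. □

For $w<h$, the proof uses no property of the disposal setup costs except nonnegativity. It therefore also applies when disposal is available only in period $T$, that is, when surplus returns simply remain in stock.

## 4. THE STRUCTURE OF OPTIMAL PLANS

The *support graph* of a plan has the nodes $I_t$ and $J_t$. Its edges are the arcs between these nodes that carry positive flow. A *lot* is a connected component of this graph. A period $\sigma$ is a *remanufacturing period* of a lot if the lot contains $I_\sigma$ and $z_\sigma>0$.

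A *production alternation of length $m$* in a lot is a sequence of periods

$$\sigma_0<t_1<\sigma_1<\dots<t_m<\sigma_m$$

in which each $\sigma_i$ is a remanufacturing period of the lot and each $x_{t_i}>0$. A *disposal alternation* is defined in the same way, with $v_{t_i}>0$. The nodes of period $t_i$ need not belong to the lot. For example, alternating the patterns $(uz)$ and $(ux)$ with positive flows creates a production alternation.

**THEOREM 2:** Let $0<w\le h$. In every lot of every optimal plan of SPRP:

1. Disposal alternations have length at most 1.
2. Production alternations have length at most $3+2\log T/\Lambda$, and at most 1 if $h=w$.

For $w\ge h>0$, the same holds with production and disposal exchanged.

**PROOF:** Fix an optimal plan. It also minimizes the linear part of (1) among plans using only its setups, since none of these has a larger setup cost. By linear programming duality [2], there are potentials $\alpha_t$ at $I_t$ and $\beta_t$ at $J_t$, with potential zero at $O$, such that

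$$\begin{aligned}&\alpha_{t+1}\le\alpha_t+w,\quad\text{with equality if }u_t>0;\\&\beta_{t+1}\le\beta_t+h,\quad\text{with equality if }y_t>0;\\&\beta_t=\alpha_t+r\ \text{ if }z_t>0;\qquad \beta_t=p\ \text{ if }x_t>0;\qquad \alpha_t=-s\ \text{ if }v_t>0.\end{aligned}\tag{6}$$

Put $\gamma_t=\alpha_t+r-wt$. This sequence is nonincreasing, and $\beta_\sigma=\gamma_\sigma+w\sigma$ whenever $z_\sigma>0$.

We first show that $\gamma_t$ is constant on the upper nodes of a lot. A simple path between two such nodes consists of upper edges and excursions through the lower row. An upper edge leaves $\gamma_t$ unchanged. An excursion joins remanufacturing periods $\sigma<\sigma'$ through positive new stocks, so

$$\gamma_{\sigma'}-\gamma_\sigma=(\beta_{\sigma'}-\beta_\sigma)-w(\sigma'-\sigma)=(h-w)(\sigma'-\sigma)\ge0.$$

As the sequence is nonincreasing, $\gamma_{\sigma'}=\gamma_\sigma$. Denote the common value for the lot by $\gamma$.

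To prove 1, note that monotonicity gives $\gamma_t=\gamma$ for all $t$ between $\sigma_0$ and $\sigma_m$. Disposal in such a period requires $r-s-wt=\gamma$. Since $w>0$, at most one $t$ satisfies this.

To prove 2, let $\tau=(p-\gamma)/w$. Then $\beta_{\sigma_i}=p+w(\sigma_i-\tau)$ and $\beta_{t_i}=p$. The second line of (6) gives

$$\beta_{t_i}\le\beta_{\sigma_{i-1}}+h(t_i-\sigma_{i-1}),\qquad \beta_{\sigma_i}\le\beta_{t_i}+h(\sigma_i-t_i).$$

Writing $e_i=t_i-\tau$ and rearranging, we obtain

$$\mu(\sigma_{i-1}-\tau)\le e_i\le\mu(\sigma_i-\tau).\tag{7}$$

If $h=w$, then $\mu=0$ and every $t_i$ equals $\tau$, so $m\le1$.

Now let $\mu>0$. Since $t_i<\sigma_i<t_{i+1}$, (7) implies

$$e_i\le\mu e_{i+1}\quad\text{and}\quad \mu e_i\le e_{i+1}\qquad\forall\, i<m.\tag{8}$$

Suppose that $j+1$ of the increasing numbers $e_i$ are at least 1, the first of them being $e$. By (8), the last is at least $\mu^{-j}e$. The two differ by at most $T-1$, so

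$$\mu^{-j}-1\le e(\mu^{-j}-1)\le T-1,$$

and $j\le\log T/\Lambda$. The second inequality in (8) gives the same bound for the numbers $e_i\le-1$, read in reverse order. Consecutive $e_i$ differ by at least 2, so at most one lies in $(-1,1)$. Adding the three counts proves 2. □

The proof shows why alternations are scarce. Each lot has a break-even time $\tau$ at which remanufacturing and production have the same marginal cost. Away from that time, the cheaper activity can be passed over only if the intervening stock would have to be held for long. The required intervals grow in proportion to the distance from $\tau$.

The bound is asymptotically tight within a factor of 2.

**PROPOSITION 4:** For fixed $h,w>0$ with $h\ne w$, there are fully stationary instances with $T\to\infty$ in which every optimal plan has an alternation of length at least $(1-o(1))\log T/\Lambda$.

**PROOF:** Let $w<h$. Use the instance of Section 3.2 with $p=r=s=0$, $n=1$, all $\delta_{j1}=0$, and $B=20k=\sum_jQ_{j1}$. Every optimal plan has the form given in Proposition 3. Its used stock is positive from period 1 until the last remanufacturing, so all remanufacturing periods belong to one lot. Periods $t_2,\dots,t_k$ then give a production alternation of length $k-1$. By (5), $\log T\le k\Lambda+O(\log k)$. □

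## 5. THE EXACT ALGORITHMS

### 5.1. Arbitrary Positive Holding Costs

Let $\mathcal V_q$ be the set of nonnegative numbers that are sums of $q$ terms, each of the form $0$, $\pm\bar B_{tt'}$, or $\pm\bar D_{tt'}$. Then $|\mathcal V_q|\le(2T+1)^{2q}$.

**PROPOSITION 5:** Suppose that an extreme-point plan has no production alternation longer than $m_P$ and no disposal alternation longer than $m_S$. Then all its flows lie in $\mathcal V_q$, where $q=m_P+m_S+3$.

**PROOF:** The positive arcs contain no cycle. Each lot is therefore a tree, joined to $O$ by at most one positive arc.

Take a positive arc $e$. If it is incident to $O$, let $\mathcal S$ be the lot at its other end. Otherwise, deleting $e$ splits a lot into two trees, and we let $\mathcal S$ be one that has no positive arc to or from $O$. In both cases, $\mathcal S$ is connected in the support graph, and $e$ is the only positive arc with exactly one end in $\mathcal S$. The flow on $e$ is thus

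$$\Big|\sum_{I_t\in\mathcal S}B_t-\sum_{J_t\in\mathcal S}D_t\Big|.\tag{9}$$

If $\mathcal S$ lies in one row, it is an interval and we are done. Otherwise, call a maximal interval of lower nodes outside $\mathcal S$ a *lower gap* if it has nodes of $\mathcal S$ on both sides in that row. Define upper gaps likewise.

Since $\mathcal S$ is connected, it contains $I_t$ whenever $J_t$ lies in a lower gap. Every arc joining that gap to another node, apart from $O$, therefore has its other end in $\mathcal S$. It carries no flow unless it is $e$. The same holds for upper gaps, and at most one gap of either kind contains an end of $e$.

In every other lower gap, total demand equals total production. If this total is nonzero, the gap contains a production period. Moreover, every maximal interval of lower nodes in $\mathcal S$ contains a remanufacturing period of the lot, since it must be connected to the upper nodes of $\mathcal S$. Thus $m$ lower gaps containing production yield a production alternation of length $m$, and so $m\le m_P$. Likewise, apart from a gap containing an end of $e$, at most $m_S$ upper gaps have nonzero total returns.

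At most $m_P+m_S+1$ gaps therefore have nonzero totals. Each sum in (9) is a sum over one interval, less the totals of its gaps. Altogether, $m_P+m_S+3$ terms suffice. □

**THEOREM 3:** For all $h,w>0$, SPRP can be solved exactly in $T^{O(1+\log T/\Lambda)}\,L^{O(1)}$ time, where the implied constants are absolute. The setup costs may vary with time.

**PROOF:** Let $q=7+\lfloor2\log T/\Lambda\rfloor$. By Theorem 2 and Proposition 5, an optimal extreme point has all its flows in $\mathcal V_q$.

Set $f_{T+1}(0,0)=0$, and set $f_{T+1}=+\infty$ elsewhere. For $t=T,\dots,1$ and $u,y\in\mathcal V_q$, compute

$$\begin{aligned}f_t(u,y)=\min_{z,u',y'\in\mathcal V_q}\big\{&R_t(z)+S_t(u+B_t-z-u')+P_t(y'+D_t-y-z)\\&+wu'+hy'+f_{t+1}(u',y')\big\}.\end{aligned}$$

Every finite-cost path from $f_1(0,0)$ describes a plan with that cost, and the optimal extreme point is one of these paths. The recursion takes $O(T|\mathcal V_q|^5)=T^{O(q)}$ operations on numbers of length polynomial in $L$ and $q$. □

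**COROLLARY 1:**

1. For fixed $h,w>0$, SPRP is solvable in $L^{O(\log L)}$ time.
2. Assume ETH. For fixed $h,w>0$ with $h\neq w$ and fixed $p,r,s$ with $r\le p+s$, the fully stationary SPRP is neither polynomially solvable nor NP-hard.
3. For fixed $\varepsilon>0$, the instances with $h,w>0$ and $|h-w|\le T^{-\varepsilon}\max\{h,w\}$ are solvable in polynomial time.

**PROOF:** Parts 1 and 3 follow from Theorem 3. In part 2, Theorem 1 excludes polynomial time. NP-hardness, combined with part 1, would give a quasi-polynomial algorithm for 3-SAT, contrary to ETH. □

### 5.2. Equal Holding Costs

Theorem 3 is polynomial when $h=w$, but its exponent is large. The potentials give a better algorithm.

**PROPOSITION 6:** When $h=w>0$, SPRP can be solved with $O(T^7)$ arithmetic operations.

**PROOF:** Choose an extreme point that is optimal for the unit disposal cost $s+\varepsilon$ for all sufficiently small $\varepsilon\ge0$. One exists because there are finitely many extreme points, each with cost affine in $\varepsilon$. Fix such an $\varepsilon$ for which $(p+s+\varepsilon-r)/h$ is not an integer, and take the potentials (6) for the perturbed problem.

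Give $I_t$ the *level* $\gamma_t$, and give $J_t$ the level $\beta_t-ht$. Levels are nonincreasing along both rows, and every edge of the support graph joins nodes of equal level. Production in period $t$ forces the level $p-ht$, while disposal forces the level $r-s-\varepsilon-ht$. These $2T$ numbers are distinct.

The nodes of one level therefore form a *cell*. This is an upper interval together with a lower interval, one of them possibly empty. A cell exchanges no flow with other cells and has at most one positive arc incident to $O$. Listed by decreasing level, the cells cut both rows from left to right.

Conversely, any such partition, with a feasible flow in each cell, is a plan. The best one is found by a shortest-path computation. Its nodes are the $O(T^2)$ pairs of row prefixes, and its arcs are the $O(T^4)$ possible cells. It remains to price a cell, which we do using (3) with $\mu=0$.

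If the cell's net supply is nonzero, try each of the $O(T)$ arcs incident to $O$ that could balance it. Once this arc is chosen, all of the cell's terms in (3) are fixed except the remanufacturing setups.

For $t=0,\dots,T$, let $\underline Z_t$ be the cell's cumulative demand less its cumulative production. Let $\overline Z_t$ be its cumulative returns less its cumulative disposal. These agree at $t=0$ and at $t=T$. Cumulative remanufacturing must be a nondecreasing sequence between them. It may increase only at setups in periods common to the cell's two intervals.

Setups in such periods $\sigma_1<\dots<\sigma_j$ suffice if and only if

$$\max_{t<\sigma_{i+1}}\underline Z_t\le\min_{t\ge\sigma_i}\overline Z_t\qquad\forall\,i=0,\dots,j,$$

where $\sigma_0=0$ and $\sigma_{j+1}=T+1$. Necessity follows from monotonicity. For sufficiency, set cumulative remanufacturing equal to the left side in periods $\sigma_i,\dots,\sigma_{i+1}-1$.

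Each condition involves only two consecutive setups. The cheapest setups are thus found by another shortest-path computation, in $O(T^2)$ operations. The total is $O(T^4\cdot T\cdot T^2)$. □

## 6. CONCLUDING REMARKS

With setup-linear costs and stationary unit costs, the ratio of the holding costs governs how often an optimal lot can alternate between activities. At equal positive holding costs, the number is bounded and the problem is polynomial. At any other fixed positive ratio, the number can be logarithmic in $T$. Under ETH, the worst-case running time is then $T^{\Theta(\log T)}$, up to a polynomial in the input length.

Stationarity of the unit costs is essential. By (4), any change in $h$ and $w$ can be offset by adding terms linear in $t$ to the unit costs. If those costs may vary with time, the NP-hardness result of [13] therefore holds at every ratio.

Our algorithms have large exponents, and we have not tested them computationally. Two questions remain open here: the exact constant between the bounds of Theorem 2 and Proposition 4, and the complexity of general stationary concave activity costs at a fixed ratio of holding costs.
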